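# Menu Dependence of Aggregate Belief under Constant Risk Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the consensus probabilities of a securities market can depend on which securities are listed. Agents have fixed beliefs over $n$ logically independent events and constant risk aversion, as in Pennock and Wellman [1997]. Prescribe a price vector with entries in $[\epsilon,1-\epsilon]$ for every menu of $k$ events, with no consistency between menus. We show that if $k\epsilon^2\ge8$, a single population has all of these vectors as its unique equilibria. The margin of order $1/\sqrt k$ is optimal once $n$ exceeds a constant multiple of $k$. If $k\epsilon^2\ge64$, then $O(k\ln(en/k))$ agents suffice, while for $n\ge3k$ almost every prescription needs more than $k/2$. With more agents, prices in $[\epsilon,1-\epsilon]$ can be prescribed on all menus of at least $100\epsilon^{-3}\ln n$ events at once.

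## 1 MENU DEPENDENCE

A market aggregates beliefs about an event by pricing a security that pays one dollar if the event occurs. Pennock and Wellman [1997] showed that, for agents with constant risk aversion, the price of a lone security is the normalized logarithmic opinion pool of their probabilities. They extended the formula to two disjoint events, and showed that events which everyone considers independent can be priced separately. They left open the behavior of general collections of securities.

Whoever runs a market must choose its *menu*, the set of securities on offer. The beliefs being aggregated are the same whichever menu is chosen. One might therefore expect the prices on different menus to be related, especially when the menus differ in only one security out of many. Constant risk aversion is a favorable case for this expectation, since it excludes wealth effects and makes equilibrium unique.

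We show that the prices on menus of $k$ securities obey no relation at all, provided they stay $\sqrt{8/k}$ away from zero and one (Proposition 4). For example, write down any prices between 10 and 90 cents for each menu of 800 securities. Some population with a common utility function produces exactly those prices. The same population can be made to price every smaller menu as close to 50 cents as we please.

We also prove that this construction cannot be improved by much. When $n$ is at least a constant multiple of $k$, prices within a small multiple of $1/\sqrt k$ of zero and one are restricted, however many agents trade (Proposition 5). For $n\ge3k$ and a somewhat wider margin, our number of agents is optimal up to a logarithmic factor (Proposition 6). Finally, we extend the construction to all sufficiently large menus simultaneously (Proposition 7).

## 2 MARKETS WITH A CHOICE OF SECURITIES

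The sample space is $\Omega=\{0,1\}^n$, and security $j$ pays $\omega_j$ dollars. A menu is a nonempty set $S\subseteq[n]$. A *population* is a finite list of price-taking agents. Agent $i$ has a strictly positive distribution $\Pr_i$ on $\Omega$ and utility $-e^{-c_iy}$ for $y$ dollars, with $c_i>0$. Neither depends on the menu or the prices. Below, a subscript $S$ restricts a vector to the coordinates in $S$, and $\|\cdot\|$ is the Euclidean norm.

For one agent, let
$$\Lambda^S(\theta)=\ln E\,e^{\theta\cdot\omega_S}.$$
At prices $p\in(0,1)^S$, the portfolio $x$ has expected utility $-E\,e^{-cx\cdot(\omega_S-p)}$. Demand is therefore $-\theta^S(p)/c$, where the *tilt* $\theta^S(p)$ minimizes $\Lambda^S(\theta)-\theta\cdot p$. This function is strictly convex and coercive, so the tilt is the unique solution of $\nabla\Lambda^S(\theta)=p$. In other words, $\omega_S$ has mean $p$ under the distribution proportional to $\Pr(\omega)e^{\theta\cdot\omega_S}$. Menu $S$ is in equilibrium when
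$$\sum_i\theta_i^S(p)/c_i=0.\tag{1}$$

The following facts are standard. An equilibrium exists: minimize $\sum_i\Lambda_i^S(\theta_i)/c_i$ on the subspace $\sum_i\theta_i/c_i=0$, where it is coercive, and take $p$ to be the common gradient. Each tilt has a positive definite Jacobian in $p$, so the equilibrium is unique. By the implicit function theorem, it depends smoothly on the $c_i$ and on the marginal beliefs about $\omega_S$.

A *price table* assigns a vector $p^S\in(0,1)^S$ to each menu in some family. It has *margin* $\epsilon$ if all its entries lie in $[\epsilon,1-\epsilon]$. We always take $0<\epsilon<1/2$. A population *realizes* the table if $p^S$ is its equilibrium on every menu $S$ in the family.

Section 3 establishes two properties of individual demand, and Section 4 uses them to study which tables can be realized. We review earlier work in Section 5 and list the remaining gaps in Section 6.

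## 3 DEMAND ON A MENU

### 3.1 REMOVING ONE SECURITY

**Proposition 1 (Delisting)** *Let $S=U\cup\{l\}$ with $l\notin U$, let $\theta=\theta^S(p)$, and put $r=\nabla\Lambda^U(\theta_U)$. For each $j\in U$,*
$$r_j\le\frac{p_j}{\min(p_l,1-p_l)},\qquad 1-r_j\le\frac{1-p_j}{\min(p_l,1-p_l)}.$$

**Proof.** Let $Q$ be proportional to $\Pr(\omega)e^{\theta\cdot\omega_S}$, so that $\omega_S$ has mean $p$ under $Q$. The vector $r$ is the mean of $\omega_U$ under the distribution proportional to $Q(\omega)e^{-\theta_l\omega_l}$. That distribution is a mixture of $Q(\cdot\mid\omega_l=0)$ and $Q(\cdot\mid\omega_l=1)$. Each of these is at most $Q/\min(p_l,1-p_l)$. □

This already restricts small menus. Suppose two securities together clear at 10 and 50 cents. By Proposition 1, each agent's position in the first is what it would demand, at some price of at most 20 cents, if the first were listed alone. Demand decreases with price, so the first security alone clears at no more than 20 cents.

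### 3.2 AGENTS WHO COUNT SURPRISES

Our constructions use agents who are nearly sure of one outcome. For a sign vector $s\in\{\pm1\}^n$, put
$$\xi_j=\tfrac12+s_j(\omega_j-\tfrac12),\qquad \pi_j=\tfrac12+s_j(p_j-\tfrac12).$$
We call $\xi_j=1$ a *surprise*, and $\pi_j$ is its price. We identify $\xi$ with the set of surprises, and write $|\xi|$ and $|\pi|$ for coordinate sums. An agent of *type* $(s,h,M)$ has beliefs
$$\Pr(\omega)\propto\exp(-M|\xi|-h(\xi)),$$
where $h$ is a real function on subsets of $[n]$ and $M\ge\max h-\min h+n\ln2$.

Such an agent nearly ignores surprises outside the menu. Summing over them shows that its marginal on $S$ is proportional to
$$\kappa(\xi)\exp(-M|\xi|-h(\xi)),\qquad \xi\subseteq S,\tag{2}$$
where $1\le\kappa(\xi)\le1+2^ne^{\max h-\min h-M}\le2$.

**Proposition 2 (Demand from a Supporting Plane)** *Fix a type $(s,h,M)$, a menu $S$ and prices $p$. Let $Z\subseteq\{0,1\}^S$ have a convex hull containing $\pi+[-\rho,\rho]^S$, with $\rho>0$. Suppose that $h(\xi)-\mu-\tau|\xi|$ is nonnegative for all $\xi\subseteq S$ and at most $H$ on $Z$. Then*
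$$\|\theta^S(p)-(M+\tau)s_S\|_1\le\frac{H+(n+1)\ln2}{\rho}.$$

**Proof.** Substitute $y_j=s_j\theta_j-M-\tau$. By (2), the tilt corresponds to the minimizer of
$$G(y)=\sum_{\xi\subseteq S}\kappa(\xi)\,e^{\mu+\tau|\xi|-h(\xi)}\,e^{y\cdot(\xi-\pi)}.$$
We have $G(0)\le2^{n+1}$. For any $y$, some $\xi\in Z$ has $y\cdot(\xi-\pi)\ge\rho\|y\|_1$, so $G(y)\ge e^{\rho\|y\|_1-H}$. At the minimizer, $G(y)\le G(0)$ gives the bound. □

To check the hull condition we use an elementary fact. If a sum of some coordinates of $[0,1]^S$ is required to be at most, at least, or equal to an integer, the resulting polytope has only 0–1 vertices.

## 4 EQUILIBRIUM PRICES ACROSS MENUS

### 4.1 SIGN PATTERNS

Call a list $s^1,\dots,s^m\in\{\pm1\}^n$ a *$(k,\alpha,\beta)$-frame* if every $v\in\mathbb R^n$ with at most $k$ nonzero entries satisfies
$$\frac1m\sum_a|s^a\cdot v|\ge\alpha\|v\|,\qquad \frac1m\sum_a(s^a\cdot v)^2\le\beta\|v\|^2.\tag{3}$$
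Necessarily $\alpha\le1\le\beta$. The next statement is known, and we include it for its constants.

**Proposition 3 (Frames)** *Let $1\le k\le n$. The list of all $2^n$ sign vectors is a $(k,1/\sqrt2,1)$-frame. There is also a $(k,1/2,2)$-frame with $m=O(k\ln(en/k))$.*

**Proof.** For uniform $s$ and unit $v$, we have $E(s\cdot v)^2=1$. The sharp Khintchine inequality [Szarek, 1976] states that $E|s\cdot v|\ge1/\sqrt2$. This proves the first claim.

For the second, draw $m$ independent uniform sign vectors. For a fixed unit $v$, the variable $s\cdot v$ is subgaussian with an absolute constant. By the Hoeffding and Bernstein inequalities, the first average in (3) is at least $0.65$ and the second is at most $1.5$, except with probability at most $4e^{-C_0m}$ for an absolute $C_0>0$.

Take a $0.1$-net of at most $21^k$ points on the unit sphere of each set of $k$ coordinates. For suitable $m=O(k\ln(en/k))$, a union bound gives a list satisfying both estimates on all $\binom nk$ nets. On each whole sphere, the square root of the second average is then at most $\sqrt{1.5}/0.9<\sqrt2$. Hence the first average is at least $0.65-0.1\sqrt2>1/2$. □

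### 4.2 MENUS OF ONE SIZE

**Proposition 4 (Arbitrary Prices)** *Consider any table with margin $\epsilon$ on the menus of size $k\le n$.*

1. *If $k\epsilon^2\ge8$, it is realized by $2^{n+1}$ agents.*
2. *If $k\epsilon^2\ge64$, it is realized by $O(k\ln(en/k))$ agents.*

*In both cases every agent has $c_i=1$. Given $\delta>0$, we can also ensure that all equilibrium prices on menus of size less than $k$ are within $\delta$ of $1/2$.*

The idea is that the outcome whose set of surprises is exactly $S$ matters on only one menu of size $k$, namely $S$. Its probability gives each agent a separate control for each menu. The control moves the agent's demand along a line, and the frame condition lets these movements together clear the market.

**Proof.** By Proposition 3, it suffices to realize the table with $2m$ agents, given a $(k,\alpha,\beta)$-frame of length $m$ with
$$\epsilon\sqrt k\ge2\beta/\alpha.\tag{4}$$
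We use a pair of agents for each $a$, with signs $s^a$ and $-s^a$. Put $\eta=\epsilon/(1-\epsilon)$.

*Step 1: beliefs.* For real $t$, define the line
$$\ell_t(r)=tr-\max_{\nu\in\mathbb Z}\,(t\nu-\nu^2/2).$$
It is continuous in $t$. It satisfies $\ell_t(r)\le r^2/2$ at all integers $r$, with equality at an integer nearest to $t$.

Fix an agent with signs $s$ and a menu $S$ of size $k$. Let $\pi$ be the surprise prices corresponding to $p^S$. Set $w=\eta(k-|\pi|)$, so that $w\ge\epsilon^2k\ge4$. Given a control $z\in(-1,1)$ for this agent and menu, put
$$t=|\pi|-\frac w2+\frac{z(w-1)}2.\tag{5}$$
The agent has type $(s,h,M)$, where
$$h(S)=L\,\ell_t(k)\ \text{ for } |S|=k,\qquad h(\xi)=L|\xi|^2/2\ \text{ for } |\xi|\ne k.$$
We choose $L>0$ below. We then choose one $M$, large enough for all agents and all controls.

*Step 2: individual demand.* Let $\nu$ be an integer nearest to $t$. By (5),
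$$0<|\pi|-\nu<\eta(k-|\pi|).$$
Thus $\nu<k$, and $\lambda=(|\pi|-\nu)/(k-\nu)$ lies in $(0,\epsilon)$. The vector $\pi'=(\pi-\lambda\mathbf1)/(1-\lambda)$ therefore lies in $(0,1)^S$, and its sum is $\nu$. So $\pi=\lambda\mathbf1+(1-\lambda)\pi'$ belongs to the convex hull of
$$Z=\{\xi\subseteq S:|\xi|=\nu\}\cup\{S\}.$$
The conditions $0<\lambda<1$ and $\pi'\in(0,1)^S$ survive small changes in $\pi$, so $\pi$ is an interior point.

On subsets of $S$ we have $h(\xi)\ge L\ell_t(|\xi|)$, with equality on $Z$. Proposition 2, with $H=0$, gives
$$\|\theta^S(p^S)-(M+Lt)s_S\|\le K.\tag{6}$$
Only finitely many pairs $(\pi,Z)$ occur. Hence $K$ can be chosen independently of the agent, the menu, the controls, $L$ and $M$.

*Step 3: aggregate demand.* On menu $S$, give the agents with signs $s^a$ and $-s^a$ the controls $z_a$ and $-z_a$. Write $q=p^S-\frac12\mathbf1$. These two agents have $|\pi|=k/2\pm s^a_S\cdot q$. By (5), their slopes differ by
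$$t^+_a-t^-_a=(2+\eta)\,s^a_S\cdot q+(\eta k/2-1)z_a.$$
The terms in $M$ cancel within each pair. By (6), the sum of all tilts is therefore within $2mK$ of $LB^S(z)$, where
$$B^S(z)=(2+\eta)\sum_a(s^a_S\cdot q)s^a_S+(\eta k/2-1)\sum_az_as^a_S.$$

We have $\|q\|\le(\frac12-\epsilon)\sqrt k$ and $(2+\eta)(\frac12-\epsilon)\le1-\epsilon$. By (3) and (4), the first term of $B^S$ has norm at most
$$m\beta(1-\epsilon)\sqrt k\le m(\beta\sqrt k-2).$$
The convex set $\{\sum_az_as^a_S:z\in[-1,1]^m\}$ has support function $\sum_a|s^a_S\cdot v|$. By (3), it contains the centered ball of radius $m\alpha$. So the second term of $B^S$ covers the centered ball of radius
$$m\alpha(\eta k/2-1)\ge m(\beta\sqrt k-1).$$
Consequently the affine map $B^S:\mathbb R^m\to\mathbb R^S$ is onto, and it vanishes at a point of the open cube $(-1,1)^m$. For some $\rho_0>0$, each $B^S$ then has an affine right inverse taking the closed centered ball of radius $\rho_0$ into that open cube.

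*Step 4: exact clearing.* Choose $L\ge2mK/\rho_0$, and then $M$. Given $b=(b^S)_{|S|=k}$ with all $\|b^S\|\le\rho_0$, use the right inverses to set the controls so that $B^S=b^S$. The sum of the tilts on $S$ is
$$Lb^S+R^S(b),$$
where $R^S$ is continuous and $\|R^S(b)\|\le2mK$. The map $b\mapsto-R(b)/L$ sends this product of balls into itself, so it has a fixed point by Brouwer's theorem. At the fixed point, (1) holds on every menu of size $k$.

*Step 5: smaller menus.* If $|S|<k$, the marginal (2) is proportional to $\kappa(\xi)\exp(-M|\xi|-L|\xi|^2/2)$. Deleting the factor $e^{-M|\xi|}$ subtracts $Ms_S$ from the tilt at every price. These changes cancel in pairs, so the equilibrium is unchanged.

As $M\to\infty$ with $L$ fixed, $\kappa\to1$ uniformly in the controls. The limiting population is invariant under $\omega_S\mapsto\mathbf1-\omega_S$, so its unique equilibrium is $\frac12\mathbf1$. By continuity of equilibrium, a large enough $M$ in Step 4 gives the last claim. □

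### 4.3 LOWER BOUNDS

The frame inequality that made the construction work also limits it. We now use a frame to choose prices, and find a linear function of demands that has the same sign for every possible agent.

**Proposition 5 (Necessary Margin)** *There is an absolute constant $C$ with the following property. If $k\ge2$, $n\ge Ck$ and $k\epsilon^2<1/160$, then some table with margin $\epsilon$ on the menus of size $k$ is realized by no population.*

**Proof.** Let $U=[k-1]$. Take a $(k-1,1/2,2)$-frame in $\{\pm1\}^U$ and append the negatives of its vectors. This gives a symmetric frame $s^1,\dots,s^m$ with $m=O(k)$. Choose $C$ so that there are distinct events $l_1,\dots,l_m$ outside $U$.

On the menu $U\cup\{l_a\}$, price $l_a$ at $1/2$ and price $U$ at
$$p^a=\tfrac12\mathbf1+(\tfrac12-\epsilon)s^a.$$
Set all prices on the other menus to $1/2$.

Fix any agent. Let $\theta^a$ be the $U$-part of its tilt on menu $a$, and let $r^a=\nabla\Lambda^U(\theta^a)$. Proposition 1 gives $|r^a_j-p^a_j|\le\epsilon$ for each $j$. Hence
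$$\|r^a-p^a\|\le\sigma,\qquad\text{where }\sigma=\epsilon\sqrt{k-1}.\tag{7}$$
By convexity,
$$D(a,a')=\Lambda^U(\theta^a)-\Lambda^U(\theta^{a'})-(\theta^a-\theta^{a'})\cdot r^{a'}\ge0.$$

Let $a,a',a''$ be independent uniform indices, and put $v=\theta^a-\theta^{a'}$. Since $D(a,a')+D(a',a)=v\cdot(r^a-r^{a'})$, inequality (7) gives
$$2E\,D(a,a')\le E\,v\cdot(p^a-p^{a'})+2\sigma E\|v\|.\tag{8}$$
On the other hand,
$$D(a,a'')+D(a',a'')\ge|D(a,a'')-D(a',a'')|=|\Lambda^U(\theta^a)-\Lambda^U(\theta^{a'})-v\cdot r^{a''}|.$$
Replace $r^{a''}$ by $p^{a''}$, at a cost of at most $\sigma\|v\|$, and average over $a''$. A symmetric random variable $X$ satisfies $E|x+X|\ge E|X|$ for every constant $x$. Applying (3), and then averaging over $a$ and $a'$, we obtain
$$2E\,D(a,a')\ge\left(\tfrac12(\tfrac12-\epsilon)-\sigma\right)E\|v\|.\tag{9}$$
Together, (8) and (9) give
$$E\,(\theta^a-\theta^{a'})\cdot(p^a-p^{a'})\ge\left(\tfrac14-\tfrac\epsilon2-3\sigma\right)E\|v\|.\tag{10}$$

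By Cauchy–Schwarz, $\epsilon/2+3\sigma\le\epsilon\sqrt{10k}<1/4$. Also $E\|v\|>0$: since $\epsilon<1/4$, opposite sign vectors have different $r^a$ and hence different $\theta^a$. So the left side of (10) is positive for every agent. It is linear in the agent's tilts. If the table were realized, (1) would make its sum over agents, weighted by $1/c_i$, equal to zero. This is a contradiction. □

**Proposition 6 (Necessary Population)** *If $n\ge3k$, the tables on menus of size $k$ that can be realized by at most $k/2$ agents form a set of Lebesgue measure zero.*

**Proof.** An agent's marginals on these menus are affine functions of the moments $E\prod_{j\in T}\omega_j$ with $1\le|T|\le k$. These moments range over an open set. Together with the risk aversion coefficient, they number
$$\sum_{j=0}^k\binom nj<2\binom nk,$$
because $\binom n{j-1}<\frac12\binom nj$ for $1\le j\le k$. For each $N\le k/2$, the table realized by $N$ agents is thus a smooth function of fewer than $k\binom nk$ parameters. A table has $k\binom nk$ entries, so the image has measure zero. □

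### 4.4 MENUS OF MANY SIZES

The controls in Proposition 4 also affect larger menus, so we cannot simply use one population for each size. We argue by separation instead.

**Proposition 7 (All Large Menus)** *Let $n\ge2$ and $100\epsilon^{-3}\ln n\le k\le n$. Every table with margin $\epsilon$ on the menus of size at least $k$ is realized by some population.*

**Proof.** The hypothesis implies $n>500$, $1/\epsilon\le n$ and $\epsilon k\ge10$. Each belief gives a vector of tilts $(\theta^S(p^S))_{|S|\ge k}$. If zero is a convex combination of such vectors, then taking the positive coefficients as the values $1/c_i$ realizes the table. Otherwise there is a nonzero vector $(v^S)$ such that every belief satisfies
$$\sum_Sv^S\cdot\theta^S(p^S)\ge0.\tag{11}$$
We show that this is impossible.

An agent of type $(s,0,M)$ has $\theta^S_j=Ms_j+\ln(p^S_j/(1-p^S_j))$. Letting $M\to\infty$ in (11), for both $s$ and $-s$, gives
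$$\sum_Sv^S\cdot s_S=0\quad\text{for all }s.\tag{12}$$

Choose a menu $T$ maximizing $n^{-4|T|}\|v^T\|_\infty$, and rescale so that $\|v^T\|_\infty=1$. Then
$$\|v^S\|_\infty\le n^{4(|S|-|T|)}.\tag{13}$$
Let $\nu$ be an integer nearest to $(\frac12-\frac\epsilon4)|T|$. Since $\epsilon|T|\ge10$,
$$(\tfrac12-0.3\epsilon)|T|\le\nu\le(\tfrac12-0.2\epsilon)|T|.$$

Consider the types $(s,h,M)$ with $M=(L+1)n$ and
$$h(\xi)=\begin{cases}L\max(|\xi|-\nu,0)&\text{if }\xi\subseteq T,\\0&\text{otherwise.}\end{cases}$$
Apply Proposition 2 with $Z=\{0,1\}^S$, $\mu=\tau=0$, $H=Ln$ and $\rho=\epsilon$. Along a subsequence of $L\to\infty$, all the vectors $(\theta^S(p^S)-Ms_S)/L$ converge. Their limits $\phi^S(s)$ satisfy $\|\phi^S(s)\|_1\le n/\epsilon\le n^2$. By (11) and (12),
$$\sum_Sv^S\cdot\phi^S(s)\ge0\quad\text{for all }s.\tag{14}$$

Call $s$ *typical for $S$* if
$$\Big|\sum_{j\in S\cap T}s_j(p^S_j-\tfrac12)\Big|<0.2\epsilon|T|.$$
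Proposition 2, with $H=0$, determines $\phi^S(s)$ in three cases.

1. *$S=T$ and $s$ is typical.* Then $|\pi|>\nu$, so $\pi$ is interior to the hull of $\{\xi\subseteq T:|\xi|\ge\nu\}$. On this set $h$ equals its minorant $L(|\xi|-\nu)$. Hence $\phi^T=s_T$.

2. *$|S\setminus T|>1/\epsilon$.* Then $\sum_{j\in S\setminus T}\pi_j>1$, so $\pi$ is interior to the hull of $\{\xi\subseteq S:\xi\not\subseteq T\}$. On this set $h=0$. Hence $\phi^S=0$.

3. *$S\not\subseteq T$ and $s$ is typical.* Put $\pi'=(\pi-\lambda\mathbf1)/(1-\lambda)$. At $\lambda=\epsilon$,
$$\sum_{j\in S\cap T}\pi'_j<\frac{(\frac12-0.8\epsilon)|T|}{1-\epsilon}\le\nu.$$
For $\lambda$ slightly below $\epsilon$, the sum is still less than $\nu$ and $\pi'\in(0,1)^S$. So $\pi$ is interior to the hull of $\{\xi\subseteq S:|\xi\cap T|\le\nu\}\cup\{S\}$. On this set $h=0$. Hence $\phi^S=0$.

Pick $j_0$ with $|v^T_{j_0}|=1$, and draw $s$ uniformly subject to $s_{j_0}=-v^T_{j_0}$. Then $E\,v^T\cdot s_T=-1$. By Hoeffding's inequality, with a factor of two for the conditioning, $s$ fails to be typical for a given menu with probability at most
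$$4e^{-2\epsilon^2|T|/25}\le\gamma,\qquad\text{where }\gamma=4n^{-8/\epsilon}.$$

Now take expectations in (14). At most $n^{d+d'}$ menus have $|S\setminus T|=d$ and $|T\setminus S|=d'$. By (13), their values of $\|v^S\|_\infty$ sum to at most $n^{5d-3d'}$. The contributions are bounded as follows.

- The menu $T$ contributes at most $-1+2\gamma n^2$, by case 1.
- Its proper subsets contribute at most $n^2\sum_{d'\ge1}n^{-3d'}\le2/n$.
- Menus with $1\le d\le1/\epsilon$ contribute at most $4\gamma n^{2+5/\epsilon}$, by case 3.
- All other menus contribute zero, by case 2.

The total is at most $-1+2/n+24n^{2-3/\epsilon}<0$, contradicting (14). □

## 5 RELATED WORK

The closest result we know is due to Saari [1992], from whom we take the idea of prescribing behavior on many subsets at once. He extended the Sonnenschein–Mantel–Debreu theorem on the arbitrariness of aggregate excess demand to all subsets of two or more commodities. Bottazzi and Hens [1996] and Hens [2001] obtained theorems of the Sonnenschein–Mantel–Debreu type for incomplete markets with a given set of assets.

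Those results draw on a wide choice of preferences. With constant risk aversion, aggregate demand is the negative gradient of a strictly convex function, so it is not arbitrary even on one menu. Propositions 1 and 5 show that equilibrium prices across menus are not entirely arbitrary either. Our contribution is to show that they become so on large menus, with the utility function fixed and only beliefs varying, and to find the order of the margin at which this happens.

That a new security can move existing prices is well known; Detemple and Selden [1991] show this for an option and its underlying stock. In the other direction, Hara [2011] shows that any market span can be built from a suitably chosen sequence of securities, none of which changes earlier prices. Here the securities are fixed in advance, and their prices on all menus of a given size are prescribed together.

Positive extensions of Pennock and Wellman [1997] to incomplete markets have used structure shared by the agents. Pennock and Wellman [2000] obtain compact, Pareto optimal markets when agents with constant risk aversion agree on a decomposable independence structure. Abernethy et al. [2014] obtain a weighted-average formula for the equilibrium when beliefs belong to the market's exponential family. They also describe the link between exponential utility and log-partition functions used in Section 2. Our results show what can happen without such common structure.

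Proposition 3 rests on Szarek [1976] and on the usual random-matrix and net argument, in the tradition of Kashin [1977] and Baraniuk et al. [2008]. The quantity $D$ in Proposition 5 is a Bregman divergence, and Proposition 1 applies the elementary Fréchet bounds on conditional probabilities.

## 6 CONCLUSION

For agents with constant risk aversion and $n\ge Ck$ logically independent events, the margin at which prices on menus of size $k$ become arbitrary is of order $1/\sqrt k$. With a margin of $\sqrt{8/k}$, the prices on all other menus of that size place no restriction on the prices of the remaining one.

Some gaps remain. For $k\epsilon^2\ge64$ and $n\ge3k$, our bounds on the number of agents differ by a factor of order $\ln(en/k)$. Proposition 7 allows unequal risk aversion and exponentially many agents, and we do not know whether its size requirement $\epsilon^{-3}\ln n$ can be lowered to order $\epsilon^{-2}$. Finally, our agents hold strictly positive but very extreme beliefs. How much menu dependence survives a bound on their disagreement is a separate question.
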